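\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}

\title{An Asymptotically Optimal On-Line Projection Algorithm for ADMM-based LP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Programming decoding with the Alternating Direction Method of Multipliers spends most of its effort on projections onto the parity polytope of dimension $d$. Gensheimer et al.\ showed that sorting can be avoided in this projection by fixing components. Their rule needs the input in full precision, and their algorithm needs divisions and up to $\mathcal O(d^2)$ operations.

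We determine exactly which components of the projection onto a forbidden-set face can be fixed when only the leading digits of the input are known. We then show that a constant number of bits per component is all that must be remembered about these digits. For $d\ge3$, this gives a synchronous circuit with $\mathcal O(d)$ two-input gates and flip-flops in total, whatever the precision. It reads the centered and scaled input in binary signed digits, one digit per component and cycle, most significant digit first. It writes the digits of the exact projection with a delay of two cycles, and it does not sort, multiply or divide. In this model, the delay is the smallest possible and the size is optimal up to a constant factor. We also determine the cost of a faster clock. If a signal may pass only $D$ gates per cycle, where $D$ exceeds an absolute constant, then the optimal delay is $\Theta(\lceil(\log d)/D\rceil)$ and the optimal size is $\Theta(d\lceil(\log d)/D\rceil)$. The circuits for faster clocks do use sorting networks.
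\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} Programming (LP) decoding, due to Feldman et al.~\cite{Feldman}, replaces every parity check of a binary code by the convex hull of the vectors that satisfy it. For a check of degree $d$, this convex hull is the parity polytope $\mathcal P_d$. Barman et al.~\cite{Barman} made the approach usable for long codes by solving the resulting program with the \emph{Alternating Direction Method of Multipliers} (ADMM). Their decoder passes messages, and in each iteration every check node computes a Euclidean projection onto $\mathcal P_d$.

The cost of this projection matters most in hardware. The circuit of Wasson and Draper~\cite{Wasson} consists of $\mathcal O(d\log^2d)$ cells, each as wide as the input words. Its dominant part is a sorting network, and its authors ask for hardware-compatible projections that avoid sorting. Gensheimer, Dietz, Kraft, Ruzika and Wehn~\cite{Fix} gave an exact method without sorting. Their main theorem shows that a projection onto a hyperplane reveals components of the result that lie at a bound, so that the dimension can be reduced. However, the number of such reductions depends on the input, each of them contains a division, and the worst-case bound is $\mathcal O(d^2)$ operations on full words.

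In this paper, we strengthen the fixing theorem of~\cite{Fix} and turn it into a projection of optimal size. Our version applies to an input that is known only approximately, and its conditions are necessary and sufficient. It allows us to replace the recursion over the dimension by a recursion over the digits of the input. We work in the model of \emph{on-line arithmetic}: the input is centered and scaled into $[-1,1]^d$, and in every clock cycle a circuit of two-input gates and flip-flops reads one signed digit of each input component and writes one signed digit of each output component. For $d\ge3$, we prove the following in this model.
\begin{itemize}
\item The exact projection is computed with a delay of two cycles by a circuit of size $\mathcal O(d)$, in which a signal passes $\mathcal O(\log d)$ gates per cycle. One circuit serves all precisions and all scalings by powers of two. It contains no sorter, multiplier or divider.
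\item Every such circuit needs a delay of at least two cycles and at least $2d$ flip-flops.
\item If only $D$ gates may be passed per cycle, with $D$ at least an absolute constant, then the smallest delay is $\Theta(\ell)$ and the smallest size is $\Theta(d\ell)$, where $\ell=\lceil(\log_2d)/D\rceil$. One circuit attains both. This last construction uses the sorting networks of~\cite{AKS}.
\end{itemize}
For comparison, with $B$-bit words the sorter of~\cite{Wasson} alone has order $Bd\log^2d$ gates. Any method that keeps its input in memory, including that of~\cite{Fix} and the linear-time methods discussed below, needs $Bd$ bits of storage. Our size bounds are asymptotic. We have not synthesized the circuits and claim no gain for a particular degree or word length.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} introduces the decoder and the circuit model. Section~\ref{sec:polytope} describes the projection by a single multiplier and bounds its sensitivity. After an example in Section~\ref{sec:idea}, the fixing theorem is proved in Section~\ref{sec:fixing}. Section~\ref{sec:recursion} develops the recursion over the digits, which leads to the algorithm of Section~\ref{sec:algorithm}. The matching upper and lower bounds are proved in Section~\ref{sec:complexity}, and Section~\ref{sec:conclusion} closes the paper.

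\section{Related Work}\label{sec:related}

The projection in~\cite{Barman} sorts its input. Zhang and Siegel~\cite{ZS} first locate the relevant face with their cut-search algorithm~\cite{csa} and then determine one multiplier. Zhang, Heusdens and Kleijn~\cite{ZHK} and Wasson and Draper~\cite{Wasson} reduce the problem to a projection onto a simplex. Wasson et al.~\cite{WMDG} implement a complete decoder on this basis, in the centered coordinates that we also use. Approximate projections without sorting include the iteration of Wei and Banihashemi~\cite{Wei} and the bisection of Lin et al.~\cite{Lin}. A bisection also gains one digit per step, but each of its steps processes all inputs in full precision.

After the reduction to the simplex, the iteration of~\cite{Fix} corresponds to the algorithm of Michelot~\cite{Michelot}. Its refinements by Condat~\cite{Condat} and by Liu, Xie and Yang~\cite{LXY} are fast in practice and quadratic in the worst case. Median search achieves $\mathcal O(d)$ word operations in the worst case, see Brucker~\cite{Brucker} and Kiwiel~\cite{Kiwiel}. For an exactly known input, these searches already decide components on both sides of a threshold. Selection circuits of nearly linear size in the number of input bits are given by Asharov, Lin and Shi~\cite{ALS}. A linear number of word operations cannot be improved in order. Our gain is that the \emph{whole circuit} has $\mathcal O(d)$ single-bit elements and a fixed schedule, and that its delay is two digits.

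Signed digits go back to Avizienis~\cite{Avizienis}. The use of scaled residuals, and of digit selection by rounding, is standard in on-line arithmetic~\cite{TE,EL}. Kone\v{c}n\'y~\cite{Konecny} shows that continuous piecewise affine functions with rational coefficients are computable by finite transducers on signed binary digits; see also Muller~\cite{Muller}. The mere existence of a finite automaton for a fixed polytope is therefore known. The projection has exponentially many affine pieces, and what we add are tight bounds on size and delay. Discarding inputs once their leading bits differ from those of a threshold is the idea behind bit-serial median filters, see Danielsson~\cite{Danielsson}. In our problem, the components on one side of the threshold keep moving it with all their later digits, and the relevant face is not known in advance. Finally, our circuits for fast clocks count short integers by sorting them in small groups, an idea that we take from Kouck\'y and Kr\'al~\cite{KK}.

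\section{ADMM-based LP Decoding and On-Line Circuits}\label{sec:model}

In each ADMM iteration, a check node of degree $d$ adds its scaled dual vector to the current estimates of its variables. It then projects the sum $v\in\mathbb R^d$ onto
\[
\mathcal P_d=\conv\Bigl\{w\in\{0,1\}^d:\ \sum_iw_i\text{ is even}\Bigr\}.
\]
Throughout, $d\ge3$, logarithms are binary, and $\Pi$ denotes the Euclidean projection. We write $u_+=\max(u,0)$, and $\clip_c$ is the componentwise projection onto $[-c,c]$. We put $\sgn u=1$ for $u>0$ and $\sgn u=-1$ otherwise.

A vector in $\{\pm1\}^d$ is called \emph{even} or \emph{odd} according to its number of entries $+1$. For $r\ge0$, let
\[
Q(r)=\conv\{rs:\ s\in\{\pm1\}^d\text{ even}\},\qquad z(x,r)=\Pi_{Q(r)}(x).
\]
Let $h\ge1$ be an integer with $|v_i-\frac12|\le2^{h-1}$ for all $i$. Then $x=2^{1-h}(v-\frac12\mathbf 1)$ lies in $[-1,1]^d$, and
\[
\Pi_{\mathcal P_d}(v)=\tfrac12\mathbf 1+2^{h-1}z(x,2^{-h}).
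\]
Thus $h$ only marks the position of the binary point.

A \emph{synchronous circuit} consists of Boolean gates with at most two inputs and of flip-flops with fixed initial values. The fan-out is unrestricted, and every directed cycle contains a flip-flop. The \emph{size} is the number of gates and flip-flops. The \emph{clock depth} is the largest number of gates on a path without a flip-flop. A digit from $\{-1,0,1\}$ is carried by two wires.

In cycle $n=1,2,\dots$, the circuit receives digits $\xi_{1,n},\dots,\xi_{d,n}\in\{-1,0,1\}$ and a marker bit, which is $1$ exactly for $n=h$. In the same cycle, it emits digits $\zeta_{1,n},\dots,\zeta_{d,n}\in\{-1,0,1\}$. We call it an \emph{on-line projector with delay} $\delta\in\mathbb Z$ if, for every $h\ge1$ and all input digits,
\begin{equation}\label{eq:online}
z_i(x,2^{-h})=\sum_{n\ge1}\zeta_{i,n}2^{\delta-n},\qquad\text{where } x_i=\sum_{n\ge1}\xi_{i,n}2^{-n}.
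\end{equation}
The output is thus exact for real inputs. The partial sum after $n$ cycles is a multiple of $2^{\delta-n}$, and its error is at most $2^{\delta-n}$.

\section{The Centered Parity Polytope}\label{sec:polytope}

We use the forbidden-set description~\cite{Jeroslow,Feldman}, which in centered coordinates reads
\begin{equation}\label{eq:forbidden}
Q(r)=\{w\in[-r,r]^d:\ \theta^\top w\le(d-2)r\ \text{ for all odd }\theta\}.
\end{equation}
For any $\theta\in\{\pm1\}^d$, let $F_\theta=\{w\in[-r,r]^d:\theta^\top w=(d-2)r\}$. A point $w$ lies in $F_\theta$ if and only if the numbers $r-\theta_iw_i$ are nonnegative and sum to $2r$. So $F_\theta$ is the convex hull of the $d$ cube vertices adjacent to $r\theta$, and $F_\theta\subseteq Q(r)$ for odd $\theta$. Define
\[
f_\theta(x,t)=\sum_{i=1}^d(r+t-\theta_ix_i)_+,\qquad
\lambda_\theta(x)=\max\{t: f_\theta(x,t)\le2r\},\qquad
\tau(x,r)=\max_{\theta\text{ odd}}\,(\lambda_\theta(x))_+ .
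\]
As a function of $t$, $f_\theta$ is continuous, nondecreasing and unbounded, and it vanishes for small $t$. Hence $\lambda_\theta$ exists and $f_\theta(x,\lambda_\theta(x))=2r$. The function is strictly increasing where it is positive, so
\begin{equation}\label{eq:root}
f_\theta(x,t)\ge2r\iff t\ge\lambda_\theta(x)\qquad(r>0).
\end{equation}
Both $\tau$ and $z$ are positively homogeneous in $(x,r)$.

Let $s_i=\sgn x_i$ and $m=\min_i|x_i|$. Put $p=1$ if $s$ is even and $p=0$ otherwise. A \emph{cut-search vector} of $x$ is the output of the algorithm of~\cite{csa}: it equals $s$ if $p=0$, and otherwise it arises from $s$ by flipping one entry with $|x_i|=m$. The next lemma is essentially contained in~\cite{ZS,Wasson}. We prove it in the form that we need, which includes $r=0$.

\begin{lemma}\label{lem:formula}
Let $x\in\mathbb R^d$ and $r\ge0$.
\begin{enumerate}
\item For every $\theta\in\{\pm1\}^d$, the point $u=\Pi_{F_\theta}(x)$ is given by $\theta_iu_i=\min(r,\theta_ix_i-\lambda_\theta(x))$. If $\theta$ is odd and $\lambda_\theta(x)>0$, then $z(x,r)=u$.
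\item If $\theta$ is a cut-search vector of $x$, then $\tau:=\tau(x,r)=(\lambda_\theta(x))_+$ and $z(x,r)=\clip_r(x-\tau\theta)$.
\item We have $\tau=\max(\{0\}\cup\{t\ge0:\Phi(t)\le0\})$, where
\begin{equation}\label{eq:Phi}
\Phi(t)=\sum_{i=1}^d(r+t-|x_i|)_++2pm-2r.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Write $\lambda=\lambda_\theta(x)$ and define $u$ by the stated formula. The numbers $r-\theta_iu_i=(r+\lambda-\theta_ix_i)_+$ sum to $2r$. Hence $u\in F_\theta$ and $u=\clip_r(x-\lambda\theta)$. For $w\in[-r,r]^d$, it follows that
\[
\langle x-u,w-u\rangle=\langle x-\lambda\theta-u,w-u\rangle+\lambda\theta^\top(w-u)\le\lambda\theta^\top(w-u).
\]
The right-hand side vanishes on $F_\theta$. It is nonpositive on $Q(r)$ if $\theta$ is odd and $\lambda>0$. This proves both claims.

2) Starting from $s$, flipping entry $i$ increases $f$ by $(r+t+|x_i|)_+-(r+t-|x_i|)_+$. This amount is nonnegative and nondecreasing in $|x_i|$. For every $t$, the vector $\theta$ therefore minimizes $f$ among the odd vectors, and so $\tau=(\lambda_\theta(x))_+$. If $\tau>0$, the formula for $z$ follows from 1). If $\tau=0$, let $w=\clip_r(x)$. Every odd $\theta'$ satisfies $f_{\theta'}(x,0)\ge2r$, and hence
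\[
\sum_i(r-\theta'_iw_i)=\sum_i\min\bigl(2r,(r-\theta_i'x_i)_+\bigr)\ge\min\bigl(2r,f_{\theta'}(x,0)\bigr)=2r.
\]
By~\eqref{eq:forbidden}, the projection $w$ onto the cube lies in $Q(r)$, so $z(x,r)=w$.

3) Let $t\ge0$ and let $\theta$ be a cut-search vector. If $p=0$ or $m\le r+t$, then $\Phi(t)=f_\theta(x,t)-2r$. Otherwise, $\Phi(t)=2m-2r$ and $f_\theta(x,t)-2r=t+m-r$ are both positive. Now apply 2).
\end{IEEEproof}

The cut-search vector jumps as $x$ varies. Nevertheless, the projection is stable in the maximum norm, with a constant that does not depend on $d$.

\begin{lemma}\label{lem:stable}
Let $\|x-\tilde x\|_\infty\le\varepsilon$ and $r,\tilde r\ge0$.
\begin{enumerate}
\item $|\tau(x,r)-\tau(\tilde x,\tilde r)|\le\varepsilon+|r-\tilde r|$.
\item If $\tau=\tau(x,r)>0$ and $\theta$ is a cut-search vector of $x$, then $\theta_ix_i+\theta_jx_j\ge2\tau$ for all $i\ne j$. If in addition $p=1$, only one index satisfies $|x_i|=m$.
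\item $\|z(x,r)-z(\tilde x,r)\|_\infty\le2\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) It suffices to treat each $\lambda_\theta$. For fixed $r$, we have $f_\theta(\tilde x,t-\varepsilon)\le f_\theta(x,t)\le f_\theta(\tilde x,t+\varepsilon)$, so $\lambda_\theta$ changes by at most $\varepsilon$. For fixed $x$, the number $T=r+\lambda_\theta$ is the largest solution of $\sum_i(T-\theta_ix_i)_+=2r$. To the right of $T$, this sum has slope at least $1$. If $r$ grows by $\eta$, then $T$ grows by an amount in $[0,2\eta]$, and $\lambda_\theta$ changes by at most $\eta$.

2) We have $2r=f_\theta(x,\tau)\ge(r+\tau-\theta_ix_i)+(r+\tau-\theta_jx_j)$. If $p=1$, $i$ is the flipped index and $j$ is a second minimizer, then $\theta_ix_i+\theta_jx_j=0$, which is impossible.

3) Let $\theta,\tilde\theta$ be cut-search vectors and $\tau,\tilde\tau$ the multipliers of $x,\tilde x$ for the radius $r$. By Lemma~\ref{lem:formula}, it suffices to show $\|\tau\theta-\tilde\tau\tilde\theta\|_\infty\le\varepsilon$. If $\theta=\tilde\theta$ or $\tau\tilde\tau=0$, this follows from 1). Otherwise, the two odd vectors differ in at least two positions $i,j$, and 2) gives
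\[
2\tau+2\tilde\tau\le\theta_i(x_i-\tilde x_i)+\theta_j(x_j-\tilde x_j)\le2\varepsilon .
\]
The norm in question is at most $\tau+\tilde\tau\le\varepsilon$.
\end{IEEEproof}

\section{Geometrical Idea}\label{sec:idea}

Let $d=4$ and $r=\frac12$, and suppose that the first four digits of the input give $\tilde x=\frac1{16}(2,7,11,-15)^\top$. We measure lengths in units of $\frac1{16}$. Then the radius is $8$, and the true input lies in a cube of radius $1$ around $(2,7,11,-15)^\top$. The sign vector is odd. Since
\[
(12-2)_++(12-7)_++(12-11)_++(12-15)_+=2\cdot8,
\]
the level $r+\tau$ equals $12$ at the center of this cube.

The unknown digits move the level by at most $1$, and they move each component by at most $1$. The fourth component therefore stays above the level in absolute value, and $z_4=-r$ is settled. The first two components stay below the level, so they will be shifted by $\tau$ and not clipped. Only the third component is undecided. It is close to the level, so its position is described by a small integer.

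Let the next digits be $(-1,-1,1,1)$. In units of $\frac1{32}$, the center becomes $(3,13,23,-29)^\top$, and the old level becomes $24$. We can evaluate $\Phi$ at this level without looking at the long numbers. Its old value $0$ is doubled. Each of the first two components adds $1$, the negative of its new digit. The term of the third component changes from $2\cdot1$ to $1$, and the fourth component adds nothing. The result is $1$. In the same way, the level $23$ gives $-2$. The new level thus lies between $23$ and $24$, and we have found this by adding one bounded integer per component.

\section{Fixing Components of the Projection}\label{sec:fixing}

The following theorem describes the general situation. Its first two parts are equivalences. For a given face, no rule that knows only $\tilde x$ and $\varepsilon$ can therefore decide more components. The third part concerns the whole polytope and does not require the face to be known.

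\begin{theorem}\label{thm:fix}
Let $r>0$, $\varepsilon\ge0$, $\tilde x\in\mathbb R^d$ and $\mathcal B=\{x:\|x-\tilde x\|_\infty\le\varepsilon\}$. Let $i\in\{1,\dots,d\}$, and let $\theta\in\{\pm1\}^d$ be even or odd.
\begin{enumerate}
\item $\Pi_{F_\theta}(x)_i=r\theta_i$ holds for all $x\in\mathcal B$ if and only if $\theta_i\tilde x_i\ge r+\lambda_\theta(\tilde x)+2\varepsilon$.
\item $\Pi_{F_\theta}(x)_i\ne r\theta_i$ holds for all $x\in\mathcal B$ if and only if $f_\theta(\tilde x,\theta_i\tilde x_i-r+2\varepsilon)<2r+2\varepsilon$.
\item Let $\tilde\tau=\tau(\tilde x,r)$, let $x\in\mathcal B$, and let $\theta(x)$ be a cut-search vector of $x$. Then
\[
z_i(x,r)=\begin{cases}
r\sgn\tilde x_i&\text{if }|\tilde x_i|\ge r+\tilde\tau+2\varepsilon,\\
x_i-\tau(x,r)\,\theta_i(x)&\text{if }|\tilde x_i|\le r+\tilde\tau-2\varepsilon .
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
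Put $y_j=\theta_jx_j$ and $\tilde y_j=\theta_j\tilde x_j$. By Lemma~\ref{lem:formula} and~\eqref{eq:root},
\[
\Pi_{F_\theta}(x)_i=r\theta_i\iff y_i-r\ge\lambda_\theta(x)\iff\sum_{j\ne i}(y_i-y_j)_+\ge2r.
\]
On $\mathcal B$, the last sum is smallest when $y_i=\tilde y_i-\varepsilon$ and $y_j=\tilde y_j+\varepsilon$ for $j\ne i$. Its value there is $f_\theta(\tilde x,\tilde y_i-r-2\varepsilon)$, and~\eqref{eq:root} gives 1). The sum is largest at the opposite corner, where it equals $f_\theta(\tilde x,\tilde y_i-r+2\varepsilon)-2\varepsilon$. This gives 2).

For 3), let $\tau=\tau(x,r)$, so that $|\tau-\tilde\tau|\le\varepsilon$ by Lemma~\ref{lem:stable}. In the first case, $x_i$ has the sign of $\tilde x_i$ and $|x_i|\ge r+\tau$. Hence $x_i-\tau\theta_i(x)$ is clipped to $r\sgn\tilde x_i$. In the second case, $|x_i|\le r+\tau$. If $\tau=0$, then $z_i=\clip_r(x_i)=x_i$. If $\tau>0$, then part 1) of Lemma~\ref{lem:formula} applies, and the minimum there is attained by its second argument.
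\end{IEEEproof}

Theorem~\ref{thm:fix} contains the main theorem of~\cite[Theorem~4]{Fix}. Indeed, let $x-t_0\theta$ be the projection of $x$ onto the hyperplane of $F_\theta$. In centered coordinates, that theorem fixes component $i$ if $\theta_ix_i-t_0>r$. Since $f_\theta(x,t_0)\ge\sum_j(r+t_0-\theta_jx_j)=2r$, we have $t_0\ge\lambda_\theta(x)$, and part 1) applies with $\varepsilon=0$.

\section{Recursive Structure of the Projection}\label{sec:recursion}

By Theorem~\ref{thm:fix}, the undecided components lie within a bounded number of grid points of the level. We now show that everything else we need can be kept in bounded registers as well.

The digits are processed in blocks of $L\ge1$, and we put $\beta=2^L$. The basic algorithm has $L=1$; longer blocks are needed only for fast clocks. After $j\ge0$ blocks, let
\[
X_i=\beta^j\sum_{n\le jL}\xi_{i,n}2^{-n},\qquad
R=\begin{cases}\beta^j2^{-h}&\text{if }jL\ge h,\\0&\text{otherwise.}\end{cases}
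\]
These numbers are integers. From now on, $p$ and $\Phi$ refer to the instance $(X,R)$, and we put
\[
A_i=|X_i|,\qquad M=\min_iA_i,\qquad K=\lfloor\tau(X,R)\rfloor,\qquad
E_i=R+K-A_i,\qquad W=\Phi(K).
\]
A prime denotes the value after the next block. Then $X_i'=\beta X_i+\xi_i$ and $R'=\beta R+\rho$, where $\xi_i$ and $\rho$ are the values of the new blocks of digits and of marker bits. We have $|\xi_i|\le\beta-1$ and $0\le\rho\le\beta-1$, and $\rho\ne0$ implies $R=0$. Define the increments
\[
\alpha_i=A_i'-\beta A_i,\qquad\nu=M'-\beta M,\qquad\kappa=K'-\beta K,
\]
and let $I=\{-2(\beta-1),\dots,3(\beta-1)\}$.

\begin{lemma}\label{lem:increments}
We have $|\alpha_i|\le\beta-1$ and $|\nu|\le\beta-1$. For $k\in I$, it holds that $\Phi'(\beta K+k)=\beta W+\Delta(k)$, where
\begin{equation}\label{eq:Delta}
\Delta(k)=\sum_{i=1}^d\bigl[(\beta E_i+\rho+k-\alpha_i)_+-\beta(E_i)_+\bigr]+2(p'\nu-\rho),
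\qquad|\Delta(k)|\le(5d+4)(\beta-1).
\end{equation}
Moreover, $\kappa$ is the largest $k\in I$ such that $\beta K+k\le0$ or $\beta W+\Delta(k)\le0$.
\end{lemma}
\begin{IEEEproof}
The absolute value and the minimum are homogeneous and $1$-Lipschitz in the maximum norm, which bounds $\alpha_i$ and $\nu$. Next,
\[
p'M'=\beta pM+p'\nu .
\]
This is clear for $M=0$. If $M>0$, then $|\beta X_i|>|\xi_i|$ for all $i$, so no sign changes and $p'=p$. Inserting this identity into~\eqref{eq:Phi} gives the formula for $\Phi'$. Each bracket in~\eqref{eq:Delta} is at most $|\rho+k-\alpha_i|\le5(\beta-1)$ in absolute value, which gives the bound on $\Delta$.

By Lemma~\ref{lem:stable} and homogeneity, $|\tau(X',R')-\beta\tau(X,R)|\le2(\beta-1)$. Hence
\[
\beta K-2(\beta-1)\le\tau(X',R')<\beta K+\beta+2(\beta-1),
\]
and so $\kappa\in I$. Since $\Phi'$ is nondecreasing, part 3) of Lemma~\ref{lem:formula} shows that $K'$ is the largest integer $t$ with $t\le0$ or $\Phi'(t)\le0$.
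\end{IEEEproof}

An integer that is multiplied by $\beta$ in each step and receives only a bounded increment cannot return once it is large. The next lemma states this in the form that we need.

\begin{lemma}\label{lem:saturate}
Let $c>0$, $\hat q=\clip_c(q)$ and $|g|\le c(\beta-1)$. Then
\[
\clip_c(\beta q+g)=\clip_c(\beta\hat q+g)\qquad\text{and}\qquad
(\beta q+g)_+-\beta q_+=(\beta\hat q+g)_+-\beta\hat q_+ .
\]
In particular, $\beta q+g\le0$ if and only if $\beta\hat q+g\le0$.
\end{lemma}
\begin{IEEEproof}
If $|q|\le c$, then $\hat q=q$. If $q>c$, then $\beta q+g\ge\beta\hat q+g\ge c$, so both sides of the first identity equal $c$ and both sides of the second equal $g$. If $q<-c$, they equal $-c$ and $0$, respectively.
\end{IEEEproof}

The output so far will be represented by integers $Z_i$, which start at $0$ and satisfy $Z_i'=\beta Z_i+\zeta_i$ with $|\zeta_i|\le\beta-1$. We will choose the $\zeta_i$ such that
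\begin{equation}\label{eq:invariant}
|z_i(X,R)-4Z_i|\le2 .
\end{equation}
Table~\ref{tab:registers} lists the quantities that the algorithm follows. Each satisfies $q'=\beta q+g$ with $|g|\le c(\beta-1)$, by Lemma~\ref{lem:increments}. Only the clipped value $\hat q=\clip_c(q)$ is stored. This takes $28$ bits per component and $\mathcal O(\log d)$ further bits.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Registers of the Algorithm ($i=1,\dots,d$ and $\sigma=\pm1$)}\label{tab:registers}
\centering
\begin{tabular}{l|l|c}
\hline
quantity $q$ & increment $g$ & bound $c$\\
\hline\hline
$X_i$ & $\xi_i$ & $1$\\
$G_i=A_i-M$ & $\alpha_i-\nu$ & $2$\\
$E_i=R+K-A_i$ & $\rho+\kappa-\alpha_i$ & $5$\\
$V_i^\sigma=X_i-\sigma K-4Z_i$ & $\xi_i-\sigma\kappa-4\zeta_i$ & $8$\\
$C_i^\sigma=\sigma R-4Z_i$ & $\sigma\rho-4\zeta_i$ & $8$\\
\hline
$K$ & $\kappa$ & $3$\\
$W$ & $\Delta(\kappa)$ & $5d+4$\\
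\hline
\end{tabular}
\end{table}

The register $\hat E_i$ carries out the fixing. Once $R>0$, the values $\hat E_i=-5$ and $\hat E_i=5$ imply the first and the second case, respectively, of part 3) of Theorem~\ref{thm:fix}, with $\varepsilon=1$ in the current units. A register that has reached one of these values never changes again.

\section{Projection Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} describes the treatment of one block. There, $\med$ is the median of three numbers, and
\[
\psi(u)=\clip_{\beta-1}\bigl(\lfloor(u+2)/4\rfloor\bigr).
\]
Lines 1--4 perform the cut search, lines 5--7 update the multiplier, and line 8 selects the output. All products are shifts, sign changes or products with a single bit, and the division by $4$ is a shift.

\begin{algorithm}[ht]
\caption{One Step of the On-Line Projection}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE blocks $\xi_1,\dots,\xi_d,\rho$ and the registers of Table~\ref{tab:registers}, which are $0$ before the first step. Lines with a free index $i$ are executed for all $i$.
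\STATE $\alpha_i=|\beta\hat X_i+\xi_i|-\beta|\hat X_i|$, \quad $s_i=\sgn(\beta\hat X_i+\xi_i)$
\STATE $p'=1$ if $s$ is even, and $p'=0$ otherwise
\STATE $\nu=\min_i(\beta\hat G_i+\alpha_i)$
\STATE $\theta_i=-s_i$ if $p'=1$ and $\beta\hat G_i+\alpha_i=\nu$, and $\theta_i=s_i$ otherwise
\STATE $b_i=\beta\hat E_i+\rho-\alpha_i$
\STATE $\Delta(k)=\sum_i\bigl[(b_i+k)_+-\beta(\hat E_i)_+\bigr]+2(p'\nu-\rho)$ for all $k\in I$
\STATE $\kappa=\max\{k\in I:\ \beta\hat K+k\le0\ \text{ or }\ \beta\hat W+\Delta(k)\le0\}$
\STATE $\zeta_i=\psi\bigl(\med\bigl(\beta\hat C_i^{-1}-\rho,\ \ \beta\hat V_i^{\theta_i}+\xi_i-\theta_i(\kappa+\tfrac12),\ \ \beta\hat C_i^{+1}+\rho\bigr)\bigr)$
\STATE replace each register $\hat q$ by $\clip_c(\beta\hat q+g)$, with $g$ and $c$ from Table~\ref{tab:registers}
\RETURN $\zeta_1,\dots,\zeta_d$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
After every step of Algorithm~\ref{alg:main}, the registers hold the clipped values of the quantities in Table~\ref{tab:registers}, and~\eqref{eq:invariant} holds. After $j$ steps with $jL\ge h$, we have
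\[
|4Z_i\beta^{-j}-z_i(x,2^{-h})|\le4\beta^{-j}.
\]
\end{theorem}
\begin{IEEEproof}
Before the first step, $X=0$ and $R=0$, so all quantities vanish. Assume that the claims about the registers and~\eqref{eq:invariant} hold before some step.

\emph{a) Cut search.} If $X_i\ne0$, then $X_i'$ has the sign of $X_i$ and $\alpha_i=\xi_i\sgn X_i$. If $X_i=0$, then $X_i'=\xi_i$. Lines 1 and 2 therefore compute the true values of $\alpha_i$, $\sgn X_i'$ and $p'$. By definition, $\nu=\min_i(\beta G_i+\alpha_i)$, and the minimizers are the indices with $A_i'=M'$. Some index has $G_i=0$ and contributes at most $\beta-1$. An index with $G_i\ge2$ contributes at least $\beta+1$, whether $G_i$ or $\hat G_i$ is used. So line 3 finds the true minimum and the true minimizers.

Write $\tau'=\tau(X',R')$ and $z'=z(X',R')$. If $\tau'>0$, then line 4 yields the cut-search vector of $X'$, by part 2) of Lemma~\ref{lem:stable}. If $\tau'=0$, then $\theta$ does not matter. In both cases, Lemma~\ref{lem:formula} gives
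\begin{equation}\label{eq:zprime}
z_i'=\clip_{R'}(X_i'-\tau'\theta_i).
\end{equation}

\emph{b) Multiplier.} By the second identity of Lemma~\ref{lem:saturate} with $c=5$, line 6 computes~\eqref{eq:Delta}. By the same lemma with $c=3$ and $c=5d+4$, the tests in line 7 have the same outcome as with $K$ and $W$. Lemma~\ref{lem:increments} shows that $\kappa$ is correct.

\emph{c) Output.} Put
\[
u=\clip_{R'}\bigl(X_i'-(K'+\tfrac12)\theta_i\bigr)-4\beta Z_i,\qquad u^*=z_i'-4\beta Z_i .
\]
Without the hats, the median in line 8 equals $u$. Suppose that one of the three quantities in it differs from its clipped value. Then the true and the computed argument have the same sign, and both are at least $8\beta-4(\beta-1)-\frac12>4\beta$ in absolute value. Hence $\psi$ takes the same value at both. The nondecreasing function $\psi$ commutes with the median, so $\zeta_i=\psi(u)$.

Let $a=\lfloor(u+2)/4\rfloor$, so that $|u-4a|\le2$. The number $X_i'-\tau'\theta_i$ lies in the closed unit interval with midpoint $X_i'-(K'+\frac12)\theta_i$. The endpoints of this interval and $R'$ are integers. So either $\clip_{R'}$ is constant on the interval, and then $u^*=u$ by~\eqref{eq:zprime}, or it is the identity there. In the latter case, $u\in\mathbb Z+\frac12$, hence $|u-4a|\le\frac32$, and $|u^*-u|\le\frac12$. In both cases,
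\begin{equation}\label{eq:near}
|u^*-4a|\le2 .
\end{equation}

We also have $|z_i'-\beta z_i(X,R)|\le2(\beta-1)$. For $\rho=0$, this is part 3) of Lemma~\ref{lem:stable}. For $\rho\ne0$, we have $R=0$, so $z(X,R)=0$ and $|z_i'|\le\rho$. Together with~\eqref{eq:invariant}, we obtain
\[
|u^*|\le2(\beta-1)+2\beta=4(\beta-1)+2 .
\]
If $|a|\le\beta-1$, then $\zeta_i=a$. If $a\ge\beta$, then~\eqref{eq:near} forces $u^*=4(\beta-1)+2$, while $\zeta_i=\beta-1$. The case $a\le-\beta$ is symmetric. Thus $|u^*-4\zeta_i|\le2$ in all cases, which is~\eqref{eq:invariant} after the step.

\emph{d) Registers.} All increments have been computed correctly, so line 9 is correct by Lemma~\ref{lem:saturate}. This completes the induction.

Finally, let $jL\ge h$. Then $R\beta^{-j}=2^{-h}$ and $\|X\beta^{-j}-x\|_\infty\le\beta^{-j}$. The error bound follows from~\eqref{eq:invariant}, homogeneity and part 3) of Lemma~\ref{lem:stable}.
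\end{IEEEproof}

\section{Complexity Results}\label{sec:complexity}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $D_0$ such that the following holds for all $d\ge3$ and $D\ge1$, with $\ell=\lceil(\log d)/D\rceil$.
\begin{enumerate}
\item Algorithm~\ref{alg:main} with $L=1$ yields an on-line projector with delay $2$, size $\mathcal O(d)$ and clock depth $\mathcal O(\log d)$.
\item If $D\ge D_0$, there is an on-line projector with clock depth at most $D$, delay $\mathcal O(\ell)$ and size $\mathcal O(d\ell)$.
\item Every on-line projector with clock depth at most $D$ has delay $\delta\ge\max(2,\ell/4)$ and at least $\delta d$ flip-flops.
\end{enumerate}
\end{theorem}

We use two standard circuits. The sum and the minimum of $n$ integers of $w$ bits can each be computed in size $\mathcal O(nw)$ and depth $\mathcal O(w+\log n)$. For the sum, take a balanced tree of ripple-carry adders; its size is $\mathcal O(\sum_l(w+l)n2^{-l})$. For the minimum, take a balanced tree of comparators that start at the most significant bit. In either tree, the $k$-th bit produced on level $l$ is ready at depth $\mathcal O(k+l)$.

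\subsection{Linear Size and Delay Two}

\begin{IEEEproof}[Proof of part 1)]
Let $\beta=2$. Then $I$ has six elements, and all numbers attached to a single component are bounded by a constant. The componentwise operations therefore need $\mathcal O(d)$ gates and constant depth. The remaining operations are one parity, one minimum of numbers in $\{-1,\dots,5\}$, six sums of $d$ bounded integers, and a constant number of additions, comparisons and selections on $\mathcal O(\log d)$ bits. One step is thus a combinational circuit of size $\mathcal O(d)$ and depth $\mathcal O(\log d)$, which we evaluate once per cycle. After $n$ cycles, $4Z_i2^{-n}=\sum_{k\le n}\zeta_{i,k}2^{2-k}$. By Theorem~\ref{thm:correct}, \eqref{eq:online} holds with $\delta=2$.
\end{IEEEproof}

For a finite input, the final registers determine the exact rational solution.

\begin{corollary}\label{cor:finite}
For inputs with $B$ digits per component and $h\le B$, there is a combinational circuit of size $\mathcal O(dB)$ and depth $\mathcal O(B\log d)$ with the following outputs: the multiplier in the exact form $\tau=2^{-B}(K+a/k)$ with integers $0\le a<k\le d$; a sign vector $\theta$ with $z=\clip_{2^{-h}}(x-\tau\theta)$; and each $z_i$ rounded to a nearest multiple of $2^{-B}$.
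\end{corollary}
\begin{IEEEproof}
Chain $B$ copies of the step with $L=1$, and take $\theta$ from the last copy. The binary forms of $K$ and of each $X_i$ are obtained from their bounded increments by a constant number of additions on $\mathcal O(B)$ bits. If $W>0$, then $\tau=0$ by Lemma~\ref{lem:formula}. Otherwise, $\Phi(K)\le0<\Phi(K+1)$, and $\Phi$ is affine on $[K,K+1]$ with slope $k=|\{i:E_i\ge0\}|$. Hence $0\le-W<k$, so $\hat W=W$, and $\tau(X,R)=K-W/k$. Comparing $-2W$ with $k$ gives an integer $K^*$ nearest to this number. By~\eqref{eq:zprime}, the integer $\clip_R(X_i-K^*\theta_i)$ is within $\frac12$ of $z_i(X,R)$.
\end{IEEEproof}

\subsection{Faster Clocks}

Here we use the theorem of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}: for every $n$, there is a comparator network of depth $\mathcal O(\log n)$ that sorts $n$ keys. Its constants are very large, so this part only establishes the order of growth.

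\begin{IEEEproof}[Proof of part 2)]
Let $L_{\max}=\max(1,\lfloor\frac13\log d\rfloor-4)$. We construct, for each $1\le L\le L_{\max}$, a projector with delay at most $2L+2$, size $\mathcal O(dL)$ and clock depth at most $c_1(\log d)/L$, where $c_1$ is an absolute constant. This suffices. Indeed, $L_{\max}\ge c_2\log d$ for an absolute constant $c_2>0$. For $D\ge D_0=c_1/c_2$, the choice $L=\lceil c_1(\log d)/D\rceil=\mathcal O(\ell)$ is therefore admissible.

The case $L=1$ is part 1). Let $L\ge2$ and $N=16\beta$, so that $N\le d^{1/3}$.

\emph{a) Reduction to counting.} Apart from the sums $\sum_i(b_i+k)_+$, a step of Algorithm~\ref{alg:main} is a combinational circuit of size $\mathcal O(dL)$ and depth $\mathcal O(\log d)$. Here we use that the componentwise numbers have $\mathcal O(L)$ bits, and that line 7 treats $\mathcal O(N)$ numbers of $\mathcal O(\log d)$ bits. All $b_i$, and all $-k$ with $k\in I$, lie in the set $J=\{-8\beta,\dots,8\beta-1\}$ of size $N$. With $n_v=|\{i:b_i>v\}|$, we have
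\[
\sum_i(b_i+k)_+=\sum_{v\in J,\ v\ge-k}n_v .
\]
Given the counts $n_v$, all these sums are obtained in size $\mathcal O(N^2\log d)=\mathcal O(d)$ and depth $\mathcal O(\log d)$.

\emph{b) Counting.} Split the $b_i$ into groups of $N$, and fill the last group with copies of $-8\beta$, which affect no count. In each group, sort the $N$ pairs $(b_i,0)$ together with the $N$ constant pairs $(v,1)$, $v\in J$, in increasing lexicographic order. If $(v,1)$ arrives at position $\pi_v\in\{1,\dots,2N\}$, then the group contains exactly $N-\pi_v+(v+8\beta+1)$ entries greater than $v$. Next, replace the pair at position $\pi$ by $(1-e,\pi)$, where $e$ is its second entry, and sort again. The first $N$ outputs carry the positions $\pi_v$ in the order of $v$. The counts of the $\lceil d/N\rceil$ groups are then formed and added by $N$ adder trees, in total size $\mathcal O(dL)$ and depth $\mathcal O(\log d)$.

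Both sorts are done bit-serially, most significant bit first. A comparator is then an automaton with three states: equal so far, first key smaller, and second key smaller. We use the network of~\cite{AKS} and put a flip-flop on every wire after every layer. The network has $\mathcal O(L)$ layers, and the keys have $\mathcal O(L)$ bits. Including its shift registers, a sorter has size $\mathcal O(NL)$ and constant clock depth, and it needs $\mathcal O(L)$ cycles. All sorters together have size $\mathcal O(dL)$.

\emph{c) Timing.} A step now consists of two sorting phases and a constant number of combinational phases of depth $\mathcal O(\log d)$. Divide the levels of each combinational phase into bands of $\lceil(\log d)/L\rceil$ levels, and let each signal that leaves its band pass through a flip-flop. This needs at most one flip-flop per gate. While the inputs of the phase are held constant, its outputs become valid after $\mathcal O(L)$ cycles. A ring of $\mathcal O(L)$ flip-flops supplies all load and reset signals. We obtain a circuit of size $\mathcal O(dL)$ and clock depth $\mathcal O((\log d)/L)$ that performs one step in exactly $c_3L$ cycles, for an integer constant $c_3$. Chaining $c_3$ copies of its transition logic reduces this to $L$ cycles, and it changes size and clock depth only by a constant factor.

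Block $j$ is collected in shift registers during cycles $(j-1)L+1,\dots,jL$. In the next $L$ cycles, it is converted to binary integers and processed. Since $|\zeta_i|\le2^L-1$, the sign and the magnitude of $\zeta_i$ give $L$ signed digits, which are emitted in the following $L$ cycles. The output digit of weight $2^{2-n}$ thus leaves in cycle $n+2L$, and zeros are emitted in the first $2L$ cycles. By Theorem~\ref{thm:correct}, \eqref{eq:online} holds with $\delta=2L+2$.
\end{IEEEproof}

For $D=D_0$, the circuit has size $\mathcal O(d\log d)$, and it reaches the accuracy $2^{-B}$ after $\mathcal O(B+\log d)$ gate delays.

\subsection{Lower Bounds}

\begin{IEEEproof}[Proof of part 3)]
We only use $h=1$, that is, $r=\frac12$. Fix an odd vector $\theta$.

\emph{a) The delay is at least two.} Postponing all outputs by one cycle raises the delay by one, so it suffices to exclude $\delta=1$. Choose $n$ with $2^n\ge3d$, put $\varepsilon=2^{-n}$, and choose integers $a_i\ge3$ with $a_1=3$ and $\sum_ia_i=2^n$. Let the first $n$ digits represent the point with $\theta_i\tilde x_i=\frac34-a_i\varepsilon$. Constant tails of digits continue this prefix to the two inputs $x^\pm$ with
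\[
\theta_1x_1^\pm=\theta_1\tilde x_1\pm\varepsilon,\qquad\theta_ix_i^\pm=\theta_i\tilde x_i\mp\varepsilon\quad(i\ge2).
\]
At $t=\frac14\mp\frac{d-2}d\varepsilon>0$, all terms of $f_\theta(x^\pm,t)$ are positive, and they sum to $1=2r$. So $t=\lambda_\theta(x^\pm)$, and Lemma~\ref{lem:formula} gives
\[
\theta_1z_1(x^\pm,\tfrac12)=\tfrac12-3\varepsilon\pm\bigl(2-\tfrac2d\bigr)\varepsilon .
\]
After $n$ cycles, the partial sum of the first output is the same for both inputs. Multiplied by $\theta_1$, it is an even multiple of $\varepsilon$ within $2\varepsilon$ of both values. But $\frac12-3\varepsilon$ is an odd multiple of $\varepsilon$. One of the two distances is therefore at least $(3-\frac2d)\varepsilon>2\varepsilon$, a contradiction.

\emph{b) There are at least $\delta d$ flip-flops.} Let $n=\delta+3$. Consider the $2^{\delta d}$ inputs with $2^nx_i\in\{0,\dots,2^\delta-1\}$, written in ordinary binary with only zeros after cycle $n$. They lie in $[0,\frac18)^d$. Since $\frac d8\le\frac{d-2}2$, this cube is contained in $Q(\frac12)$, and so $z(x,\frac12)=x$. The partial output sums after $n$ cycles are multiples of $\frac18$. All later outputs are determined by the state after cycle $n$. This state therefore determines each $x_i$ modulo $\frac18$, and hence it determines $x$. So there are at least $2^{\delta d}$ states.

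\emph{c) The delay is at least $\ell/4$.} Fix $j\ne1$, and consider the two inputs with
\[
\theta_1x_1=\tfrac14,\qquad\theta_jx_j=\tfrac14\pm\tfrac18,\qquad\theta_ix_i=\tfrac78\quad(i\ne1,j).
\]
We write them so that they differ only in the digit $\xi_{j,3}$. Here $\lambda_\theta=\frac14\pm\frac1{16}$, with only the terms $1$ and $j$ of $f_\theta$ positive. Hence $\theta_1z_1=\mp\frac1{16}$, and the two values differ by $\frac18$. The digits emitted after cycle $\delta+5$ contribute at most $\frac1{32}$ to each value. The first output must therefore differ in one of the cycles $3,\dots,\delta+5$. So the circuit contains a directed walk from an input wire of component $j$ to an output wire of component $1$ with at most $\delta+2$ flip-flops. This walk has at most $(\delta+3)D$ gates.

Followed backwards, a walk branches only at gates, in at most two ways, and it ends when it meets an input. From each of the two output wires, at most $2^{(\delta+3)D}$ input wires are reached in this way. As $j$ was arbitrary, $d-1\le2^{(\delta+3)D+1}$. Thus $\log d\le(\delta+3)D+2$, and with $D\ge1$ and $\delta\ge2$ we get $\ell\le\delta+5\le4\delta$.
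\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Components of the projection onto the parity polytope can be fixed from the leading digits of the input, and the components that remain undecided are described by bounded integers. This leads to an exact on-line projection with a constant amount of logic per component at any precision, without sorting, multiplication or division. Among signed-digit on-line circuits, its delay is minimal and its size is minimal up to a constant factor. For faster clocks, the optimal delay and size are also known up to constant factors, but our construction relies on sorting networks. It remains open whether these can be avoided, and from which check degree and word length on the basic circuit is smaller than existing designs.

\end{document}
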